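# The Cost of the Max in Bayesian Q-learning: A Two-Thirds Threshold for Acyclic MDPs, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian temporal difference learning for a fixed policy is solved exactly by a Kalman filter. Bayesian Q-learning relies on approximations instead, and the max in the Bellman optimality equation is usually blamed. We determine how much data makes this obstacle disappear. Our setting is a tabular acyclic MDP with known transitions and $N$ state-action pairs, a standard Gaussian prior on the optimal Q-table, and adaptively collected data that cover each pair at least $n$ times. The discount factor, the Gaussian reward noise and the maximum number of actions are fixed.

We show that a Kalman filter followed by dynamic programming samples the full joint posterior with expected Kullback-Leibler error $O(N/n^{3/2})$, so $n\gg N^{2/3}$ suffices. If one-way functions exist, this exponent is optimal among all polynomial-time algorithms. For every $\varepsilon>0$, there are deterministic MDPs and an efficient adaptive data collection rule with $n\ge N^{2/3-\varepsilon}$ for which the posterior identifies the better of two actions at a designated state, while efficient algorithms do asymptotically no better than a coin flip. Under the same assumption and without coverage, efficient algorithms lose a constant amount of value, already at horizon three. Both lower bounds hold on average, with a correct prior and likelihood.

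## 1 Introduction

Bayesian reinforcement learning represents what an agent does not know by a probability distribution. A direct way to do this is to place a prior on the action values and to treat each transition as a noisy observation of the Bellman equation. For a fixed policy that equation is linear, and a Gaussian prior gives a Gaussian posterior [4].

For optimal values the equation contains a max, and a long line of work has developed approximations. Bayesian Q-learning [3] matches moments, and KTD-Q [6] uses the unscented transform. Jeong, Zhang, Pappas and Lee [14] start from independent Gaussian beliefs on the Q-table and project back onto that family after each transition, which gives the ADFQ algorithm. They single out the max as a reason why off-policy Bayesian methods are difficult. More recently, Guo, Ho and Singh [9] expressed tabular posterior action probabilities through Gaussian integrals, found that the computation scales poorly, and turned to sequential Monte Carlo. These works leave open whether an efficient and accurate method exists at all.

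In this paper, we answer the question for tabular acyclic MDPs with known transitions, a standard Gaussian prior on $Q^*$, and Gaussian reward noise. Let $N$ be the number of state-action pairs, and suppose that an adaptive rule has sampled each pair at least $n$ times. With the discount, the noise level and the maximum number of actions fixed, we prove three results.

1. If $n/N^{2/3}\to\infty$, a simple polynomial-time algorithm samples the joint posterior of all $N$ values with vanishing expected error (Theorem 1).
2. If one-way functions exist, no polynomial-time algorithm has this guarantee for $n\ge N^{2/3-\varepsilon}$. It cannot even approximate the Thompson sampling distribution at one designated state (Theorem 2).
3. If one-way functions exist and some pairs may go unsampled, the failure has a constant cost. The posterior can know the optimal action at a state where every efficient algorithm, with constant probability, picks an action that is worse by a constant (Theorem 3).

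Inference in general Bayesian networks is NP-hard in the worst case [1, 2], including conditional linear Gaussian networks [17]. Those reductions choose the conditional distributions and may choose the evidence. Gupta et al. [10] derive average-case hardness of posterior sampling from one-way functions by building the function into the prior. Here the prior is fixed to be $\mathcal N(0,I)$, and the rewards are drawn from the model. Hardness results for reinforcement learning with function approximation [7, 15] use state spaces too large to enumerate, whereas our MDPs are given as explicit tables. To our knowledge, neither the hardness of tabular Bayesian Q-learning nor the exponent $2/3$ has appeared before.

The proofs borrow two sets of ideas. The upper bound combines a discrete Girsanov change of measure with an action-gap argument of the kind used in [5, 12]. The lower bounds encode a circuit through gate teleportation and parity codes, which were developed for quantum computing, in particular with unreliable optical measurements [8, 16, 19]. Our use of them is entirely classical.

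## 2 Background

### 2.1 Acyclic MDPs

We consider a finite MDP with $N$ state-action pairs $e=(s,a)$, at most $A$ actions per state, a known transition kernel $P$ and a discount factor $\gamma\in(0,1)$. The MDP is *acyclic*: its states are ordered so that each transition leads to a lower state or terminates the episode. The value after termination is zero. We write $P_eV$ for the expectation of $V$ at the next state.

For mean rewards $R\in\mathbb R^N$, the optimal values $Q=Q^*(R)$ solve

$$
Q_e=R_e+\gamma P_eV,\qquad V(s)=\max_a Q_{s,a}. \tag{1}
$$

Conversely, each $Q\in\mathbb R^N$ determines $R$ through Eq. 1. This bijection preserves volume, since it translates the coordinates of each state by a function of lower states. The values $Q^\pi(R)$ of a fixed policy $\pi$ are linear in $R$.

### 2.2 One-Way Functions

A one-way function is computable in polynomial time, but no randomized polynomial-time algorithm inverts it on a random input with non-negligible probability. We use one consequence of this assumption [11]. If one-way functions exist, there is a polynomial-time *pseudorandom generator* $G:\{0,1\}^k\to\{0,1\}^{2k}$. No polynomial-time algorithm distinguishes its output on a uniform input from a uniform string with non-negligible advantage.

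Let $(D_k,B_k)$ be random data and a random bit, indexed by $k$. We call $B_k$ **locked** given $D_k$ if both of the following hold as $k\to\infty$:

- Some function of $D_k$ equals $B_k$ with probability $1-o(1)$.
- Every randomized $\mathrm{poly}(k)$-time algorithm with input $D_k$ outputs $B_k$ with probability at most $1/2+o(1)$.

## 3 Bayesian Q-learning with Sufficient Coverage

### 3.1 The Exact Posterior on Q-values

Nature draws $Q\sim\mathcal N(0,I_N)$, and Eq. 1 determines $R$. Any other common prior mean and variance reduce to this case by shifting and rescaling the rewards. Sampling a pair $e$ returns

$$
r=Q_e-\gamma P_eV+\sigma Z, \tag{2}
$$

where $\sigma>0$ is known and $Z$ is a fresh standard Gaussian. For a deterministic transition to $s'$, this reads $r=Q_{s,a}-\gamma\max_bQ_{s',b}+\sigma Z$, which is the observation model behind ADFQ and KTD-Q.

A *behavior rule* chooses each pair to sample from the preceding observations, and eventually stops. Its samples need not form trajectories. It has *coverage* $n$ if it always samples every pair at least $n$ times. Let $D$ be the data, $n_e$ the number of samples of $e$, and $\bar r_e$ their average. The rule cancels in Bayes' formula, so the posterior density of the mean rewards is

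$$
p(u\mid D)\ \propto\ \exp\Big\{-\tfrac12\|Q^*(u)\|^2-\sum_e\frac{n_e(u_e-\bar r_e)^2}{2\sigma^2}\Big\}. \tag{3}
$$

Its image under $Q^*(\cdot)$ is the exact posterior $\Pi_D$ of the Q-table. Probabilities and expectations below are over both $Q$ and $D$.

### 3.2 A Gaussian Approximation in Reward Space

In Eq. 3, the max appears only in the prior. We freeze the policy there, and restore the max when converting rewards to values.

> **Algorithm 1**
> 1. Let $\tilde r_e$ be the average of the first $n$ samples of $e$. Compute an optimal policy $\hat\pi$ for the rewards $\tilde r$ by backward induction.
> 2. Draw $u$ from the Gaussian density obtained by replacing $Q^*(u)$ with $Q^{\hat\pi}(u)$ in Eq. 3.
> 3. Return $Q^*(u)$.

Step 2 is the Kalman filter for evaluating $\hat\pi$, written in reward coordinates. Given the counts and averages, the algorithm takes $O(N^3)$ arithmetic operations. We denote the law of its output by $\widehat\Pi_D$.

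### 3.3 Convergence to the Exact Posterior

The error in the whole distribution is controlled by the value that $\hat\pi$ loses. All proofs are in Appendix C.

**Lemma 1.** *In the model of Section 3.1, for every acyclic MDP and every behavior rule with coverage $n\ge1$,*

$$
\mathbb E\,\mathrm{KL}(\Pi_D\,\|\,\widehat\Pi_D)\le\tfrac12\,\mathbb E\,\|Q-Q^{\hat\pi}(R)\|^2 .
$$

**Theorem 1.** *There is an absolute constant $C$ such that, in the model of Section 3.1, for every acyclic MDP and every behavior rule with coverage $n\ge1$,*

$$
\mathbb E\,\mathrm{KL}(\Pi_D\,\|\,\widehat\Pi_D)\le \frac{C\log^2(2A)}{(1-\gamma)^{11/2}}\;N\Big(\frac{\sigma^2}{n}\Big)^{3/2}.
$$

The exponent has a simple interpretation. At resolution $\delta=\sigma/\sqrt n$, a state is close to a tie with probability of order $\delta$, and a wrong choice there has squared cost of order $\delta^2$. The total is $N\delta^3$.

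The theorem does not need $\hat\pi$ to be optimal. Near the threshold, it can be wrong at about $N^{2/3}$ states. The prior has not become negligible either. Dropping it from Eq. 3 costs a divergence of order $N/n$ even when every action terminates the episode.

## 4 Hardness Below the Threshold

A reduction cannot choose the Q-values or the rewards, because nature draws them. It can choose only the transition graph and the pairs to sample. We show through two intermediate games that these choices suffice to evaluate a circuit on bits that remain hidden.

### 4.1 Computing with Hidden Cells

In the **cell game**, nature draws independent uniform *cells* $Z_1,Z_2,\ldots\in\{0,1,2,3\}$. A query $(i,u,j,v)$ with $i\ne j$ asks whether $Z_i=u$ and $Z_j=v$. A negative answer creates a constraint between two cells, while a positive answer exposes both. Splitting each bit into random shares makes such exposures harmless.

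**Lemma 2.** *If one-way functions exist, a $\mathrm{poly}(k)$-time player of the cell game can name a cell whose value modulo two is locked given the transcript.*

### 4.2 Making Cells from Maxima

In the **max game** of size $m$, nature draws independent standard Gaussians $\xi_1,\ldots,\xi_m$. The player makes at most $m$ queries $(i,j,\tau)$, with $i\ne j$ and $1/m\le\tau\le1$. Each returns $\max(\xi_i,\xi_j)$ plus fresh $\mathcal N(0,\tau^2)$ noise.

Suppose that all six pairwise maxima of four Gaussians are observed to be near zero. Then three of the Gaussians are near zero, and the fourth is typically well below them. The position of the fourth is a hidden cell.

**Lemma 3.** *If one-way functions exist, there is a $\mathrm{poly}(k)$-time player of the max game, with even $m=\mathrm{poly}(k)$, that names a pair $(\xi_{2i-1},\xi_{2i})$ whose order is locked given the transcript. Moreover, for some $T\ge k$ with $T^6\le m$, with probability $1-o(1)$ the larger member lies in $[-T^{-5},T^{-5}]$ and the smaller is below $-T^{-2}$.*

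### 4.3 Playing the Max Game in an MDP

Fix an integer $t\ge15$, and set $L=m^t$ and $h=t+2$. We use the following deterministic MDP. Forks have two actions and all other states have one.

| State | Number | Leads to |
|---|---|---|
| Leaf | $m$ | Termination |
| Relay | A complete $m$-ary tree above each leaf, at heights $1,\ldots,h-1$ | The next state toward its leaf |
| Fork | $mL$ for each pair of leaves $i<j$ | A top relay of tree $i$ under action 0, and of tree $j$ under action 1 |
| Switch | One per fork | Its fork |
| Probe | $(mL)^2$ per switch | Its switch |

Each tree has $mL$ top relays and receives $(m-1)mL$ fork actions. We spread these evenly, so every leaf and relay has at most $m$ incoming transitions.

The Gaussians of the max game will be the small errors that remain in the estimated leaf values. For each pair of leaves, the behavior rule finds a fork whose actions are almost tied. The probes reveal the value of its switch, so sampling the switch measures the max at the fork. The relay trees keep the many other forks from revealing the leaves.

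Finding a tie at resolution $1/L$ takes about $L$ forks, and each needs about $L^2$ probes. Thus $N$ is about $L^3$, while coverage close to $L^2$ leaves the errors hidden.

**Theorem 2.** *Assume that one-way functions exist. Fix rational $\gamma\in(0,1)$ and $\sigma>0$, and fix $\varepsilon\in(0,2/3)$. There is a polynomial-time constructible sequence of deterministic acyclic MDPs, with $N\to\infty$, horizon $O(1/\varepsilon)$ and at most two actions per state, with the following property in the model of Section 3.1. A polynomial-time adaptive behavior rule with coverage at least $N^{2/3-\varepsilon}$ names a two-action state whose optimal action is locked given the data.*

A draw from $\Pi_D$ selects the optimal action at that state with probability $1-o(1)$. A draw from any polynomial-time sampler does so with probability at most $1/2+o(1)$. Their expected total variation distance is therefore at least $1/2-o(1)$. By Theorem 1 and Pinsker's inequality, the same distance for Algorithm 1 tends to zero when $n/N^{2/3}\to\infty$. Hence the exponent $2/3$ is sharp.

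The cryptographic assumption is also necessary for Theorem 2. The data and the locked bit can be generated in polynomial time, so the map from random coins to data is distributionally one-way. Such a map yields a one-way function [13].

## 5 A Constant Loss Without Coverage

The two actions in Theorem 2 have close values. This is unavoidable under large coverage, because plain dynamic programming is then accurate. When pairs may go unsampled, a locked bit can be transferred to a state with a constant action gap.

**Theorem 3.** *Assume that one-way functions exist, and fix rational $\gamma\in(0,1)$ and $\sigma>0$. There is a polynomial-time constructible sequence of deterministic acyclic MDPs, with horizon three and at most two actions per state, and a polynomial-time adaptive behavior rule that names a state $s$, such that in the model of Section 3.1:*

1. *The action at $s$ with the highest posterior probability of being optimal is optimal with probability $1-o(1)$.*
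2. *Every polynomial-time algorithm given the data chooses an action $a$ with $V(s)-Q_{s,a}\ge\gamma/3$ with probability at least $1/8-o(1)$.*

## 6 Discussion

For acyclic MDPs with a Gaussian prior on Q-values and adaptively collected data, we located the coverage exponent at which posterior sampling becomes tractable, assuming one-way functions.

**The max and the prior act together.** With one action per state, the posterior is Gaussian. With an independent Gaussian prior on rewards, one can sample the posterior of $Q^*$ by drawing rewards and solving the MDP, as in randomized value functions [18]. The difficulty arises when the independent prior is placed on the optimal values.

**What approximate filters can guarantee.** Theorems 2 and 3 apply to ADFQ, KTD-Q, expectation propagation, ensembles and Monte Carlo methods whenever they run in polynomial time. If one-way functions exist, a general accuracy guarantee for any of them must restrict the MDP or the data. Theorem 1 gives one sufficient restriction.

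**Scope.** The hard data sets consist of individual transitions chosen by a specially designed adaptive rule. We do not prove hardness for nonadaptive data or for data collected by Thompson sampling itself. Theorem 1 uses acyclicity and known transitions, and we leave their removal open.

## References

[1] G. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 1990.

[2] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 1993.

[3] R. Dearden, N. Friedman, and S. Russell. Bayesian Q-learning. *AAAI*, 1998.

[4] Y. Engel, S. Mannor, and R. Meir. Bayes meets Bellman: The Gaussian process approach to temporal difference learning. *ICML*, 2003.

[5] A. Farahmand. Action-gap phenomenon in reinforcement learning. *NIPS*, 2011.

[6] M. Geist and O. Pietquin. Kalman temporal differences. *JAIR*, 2010.

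[7] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.

[8] D. Gottesman and I. Chuang. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. *Nature*, 1999.

[9] J. Guo, C. W. Ho, and S. S. Singh. Bayesian learning of the optimal action-value function in a Markov decision process. arXiv:2505.01859, 2025.

[10] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[11] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[12] Y. Hu, N. Kallus, and M. Uehara. Fast rates for the regret of offline reinforcement learning. *COLT*, 2021.

[13] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

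[14] H. Jeong, C. Zhang, G. J. Pappas, and D. D. Lee. Assumed density filtering Q-learning. arXiv:1712.03333, 2017.

[15] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

[16] E. Knill, R. Laflamme, and G. Milburn. A scheme for efficient quantum computation with linear optics. *Nature*, 2001.

[17] U. Lerner and R. Parr. Inference in hybrid networks: Theoretical limits and practical algorithms. *UAI*, 2001.

[18] I. Osband, B. Van Roy, D. Russo, and Z. Wen. Deep exploration via randomized value functions. *JMLR*, 2019.

[19] T. Ralph, A. Hayes, and A. Gilchrist. Loss-tolerant optical qubits. *Physical Review Letters*, 2005.

# Appendix

## A Conventions for the Reductions

In the lower bounds, constants may depend on $\gamma,\sigma,\varepsilon$, and distances between laws are in total variation. If a preparation step fails, the player stops and names an arbitrary object. Every such failure will have probability $o(1)$.

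**Transfer of locked bits.** Suppose $B$ is locked given $D$. Let $\mathsf{Sim}$ be a randomized polynomial-time map such that $D$ can be recovered from $\mathsf{Sim}(D)$ with probability $1-o(1)$. If $(D',B')$ is within $o(1)$ of $(\mathsf{Sim}(D),B)$, then $B'$ is locked given $D'$. Recovery gives the first condition in the definition. Composing a predictor with $\mathsf{Sim}$ gives the second.

**Averages.** In a batch of independent Gaussian observations with a common mean and known variance, the deviations from the average are independent of the average, and their law is known. A simulator therefore needs to produce only the average of each batch.

**Precision.** Algorithms receive rewards to polynomially many bits. We describe players and simulators with exact real numbers. Each quantity they compare with a threshold, and each reward they report, contains Gaussian noise of at least inverse polynomial standard deviation. Their other operations are linear maps, maxima and minima. Using polynomially many extra bits thus changes the law of the rounded data by $o(1)$.

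## B Conditioning on Small Observations

**Lemma 4.** *Let $X$ be a random vector and $z=\omega(X)+Z\in\mathbb R^d$, where $Z$ is an independent standard Gaussian vector and $d$ is fixed. Put $p=\mathbb E e^{-\|\omega(X)\|^2/2}$, and let $\mu$ be the law of $X$ reweighted by $e^{-\|\omega\|^2/2}/p$. If $\kappa\le p/(2\sqrt d)$, then:*

1. *The event $\|z\|_\infty\le\kappa$ has probability $\Omega(\kappa^dp)$.*
2. *Given this event, $(X,z)$ is within $O(\kappa/p)$ of the product of $\mu$ and the uniform law on $[-\kappa,\kappa]^d$.*
3. *For all $\lambda>0$, $\mu(\|\omega\|>\lambda)\le e^{-\lambda^2/2}/p$.*

*Proof.* Relative to the law of $X$ times Lebesgue measure, $(X,z)$ has density $(2\pi)^{-d/2}e^{-\|\omega-z\|^2/2}$. The function $x\mapsto e^{-\|x\|^2/2}$ is 1-Lipschitz. On the cube, replacing $z$ by zero therefore changes the density by at most $(2\pi)^{-d/2}\sqrt d\,\kappa$.

The resulting measure is proportional to the stated product and has mass $(2\pi)^{-d/2}(2\kappa)^dp$. The $L^1$ error is at most a fraction $\sqrt d\,\kappa/p\le1/2$ of this mass. This proves the first two claims. The third follows from the definition of $\mu$. ∎

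## C Proofs

### C.1 Lemma 1

Draw an infinite sequence of reward noises for each pair in advance. Then $\tilde r=R+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I/n)$ is independent of $Q$, whatever the behavior rule does. Define

$$
\Delta=V-V^{\hat\pi}(R),\qquad \ell=Q-Q^{\hat\pi}(R),\qquad\text{so that}\quad \ell_e=\gamma P_e\Delta .
$$

Both $\hat\pi(s)$ and $\Delta(s)$ depend only on $(Q,\zeta)$ at $s$ and lower states. Hence $\ell_{s,a}$ depends only on states strictly below $s$. In particular, $\mathbb E\langle Q,\ell\rangle=0$. Set

$$
M=\exp\big\{\langle Q,\ell\rangle-\tfrac12\|\ell\|^2\big\}
=\frac{e^{-\|Q^{\hat\pi}(R)\|^2/2}}{e^{-\|Q^*(R)\|^2/2}} .
$$

Condition on $\zeta$ and integrate the Q-values from the highest state downward. Each state's factor integrates to one, so $\mathbb EM=1$.

The policy $\hat\pi$ is a function of $D$. By Eq. 3, the density in Step 2 of Algorithm 1 is the posterior density of $R$ multiplied by $M/\mathbb E[M\mid D]$. Divergence is preserved by the bijection $Q^*(\cdot)$, so

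$$
\mathrm{KL}(\Pi_D\|\widehat\Pi_D)=\mathbb E[-\log M\mid D]+\log\mathbb E[M\mid D].
$$

The first term has expectation $\frac12\mathbb E\|\ell\|^2$. By Jensen's inequality, the second has expectation at most $\log\mathbb EM=0$. ∎

### C.2 Theorem 1

We keep the notation of C.1 and bound $\mathbb E\Delta(s)^2$.

*Estimation error.* Define $W(s)=\max_a\{|\zeta_{s,a}|+\gamma P_{s,a}W\}$, with $W=0$ after termination. This function is independent of $Q$. By induction, replacing $R$ with $\tilde r$ changes each action value at $s$ by at most $W(s)$. This holds for every fixed policy and for the optimal values. It follows that $0\le\Delta(s)\le2W(s)$.

Let $q=3+2\log A/(1-\gamma)$ and $w=\max_s\|W(s)\|_{L^q}$. Bounding the $q$th power of a maximum by the sum of the $q$th powers gives

$$
w\le A^{1/q}\big(\sigma\sqrt{q/n}+\gamma w\big).
$$

Here $A^{1/q}\le e^{(1-\gamma)/2}$, so $\gamma A^{1/q}\le e^{-(1-\gamma)/2}\le1-(1-\gamma)/4$. Solving for $w$, we obtain for an absolute constant $C'$

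$$
\mathbb EW(s)^3\le w^3\le C'\,\frac{\log^{3/2}(2A)}{(1-\gamma)^{9/2}}\Big(\frac{\sigma^2}{n}\Big)^{3/2}. \tag{4}
$$

*Probability of a near tie.* Let $g(s)$ be the difference between the two largest Q-values at $s$, or $\infty$ if there is one action. Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. For a state with $b\ge2$ actions and $x\ge0$,

$$
\Pr(g(s)>x)=b\int\phi(y+x)\Phi(y)^{b-1}dy=\mathbb Ee^{-xV(s)-x^2/2}\ge1-x\sqrt{2\log b}-\frac{x^2}2 .
$$

Therefore $\Pr(g(s)\le x)\le c_Ax$, where $c_A=1+\sqrt{2\log A}$.

*Recursion.* Let $\pi(s)=\arg\max_aQ_{s,a}$. If $\hat\pi(s)\ne\pi(s)$, then $g(s)\le2W(s)$. Otherwise $\Delta(s)=\gamma P_{s,\pi(s)}\Delta$. In both cases,

$$
\Delta(s)^2\le4W(s)^2\,\mathbf 1\{g(s)\le2W(s)\}+\gamma^2P_{s,\pi(s)}(\Delta^2).
$$

The action $\pi(s)$ is independent of $\Delta$ at lower states, and $g(s)$ is independent of $W$. Taking expectations and maximizing over states yields

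$$
\max_s\mathbb E\Delta(s)^2\le\frac{8c_A}{1-\gamma^2}\max_s\mathbb EW(s)^3 .
$$

Finally, $\mathbb E\|\ell\|^2\le N\max_s\mathbb E\Delta(s)^2$. The theorem follows from Eq. 4 and Lemma 1. ∎

### C.3 Lemma 2

Consider a circuit with uniform inputs $b\in\{0,1\}$, $x\in\{0,1\}^k$ and $y\in\{0,1\}^{2k}$. It outputs $b$ and a string $c$, where $c=G(x)$ if $b=1$ and $c=y$ otherwise. Testing whether $c$ lies in the range of $G$ recovers $b$ with error at most $2^{-k}$. By pseudorandomness, $b$ is locked given $c$.

Add dummy inputs and copying gates so that every gate maps two bits to two bits and every wire is used at most once. Let $S=\mathrm{poly}(k)$ be the number of gates, and put $J=\lceil\log_2(kS)\rceil$. A *port* for a bit consists of $J$ cells with values in $\{0,1\}$, distributed uniformly subject to their parity being that bit.

*Preparing small blocks.* Take any Boolean circuit with $O(J)$ binary gates in which each wire touches a gate. Assign a fresh cell to each wire and each gate. We require wire cells to hold bits, and each gate cell to encode its two input bits and to be consistent with its output wire. These are constraints on pairs of cells, so the player can query every forbidden pair of values.

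If all answers are negative, the cells are uniform over the solutions. Solutions correspond one-to-one to input strings, so the block now holds an evaluation of the small circuit on hidden uniform inputs. Otherwise the player discards the cells and tries again.

An attempt succeeds with probability at least $4^{-O(J)}=1/\mathrm{poly}(k)$. Polynomially many attempts thus prepare all the blocks below with probability $1-o(1)$. The contents of the successful blocks are independent of the preparation transcript. A simulator can generate that transcript with cells of its own.

*Applying a gate.* For each input of the large circuit, prepare $J$ uniform bits, using a small circuit that computes their parity. These parities are the inputs.

Suppose we hold ports for the inputs $x_1,x_2$ of a gate $f$. Prepare a block with two strings of $J$ uniform bits, and call their parities $\alpha_1,\alpha_2$. For each $(\eta_1,\eta_2)\in\{0,1\}^2$, let the block also contain two ports, with fresh free bits, for the outputs of

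$$
f(\alpha_1\oplus\eta_1,\ \alpha_2\oplus\eta_2).
$$

This requires $O(J)$ binary gates.

Let $a$ be the port for $x_1$ and $a'$ the first uniform string in the block. For each position $j$, ask whether $(a_j,a'_j)=(0,1)$ and whether $(a_j,a'_j)=(1,0)$. The answers reveal exactly the string $d=a\oplus a'$ and the bits $a_j$ with $d_j=1$. The parity of $d$ is $\eta_1=x_1\oplus\alpha_1$. Obtain $\eta_2$ in the same way, and keep the two ports indexed by $(\eta_1,\eta_2)$. They hold $f(x_1,x_2)$. The rest of the block is never queried again.

*Simulation.* Given the circuit inputs and the transcript so far, the ports in hand are independent and uniform with the correct parities. This follows by induction, because every new port has fresh free bits.

In each comparison, $d$ is uniform and independent of $a$. Unless $d$ is all ones, the exposed bits form a proper subset of the port, and hence are uniform whatever its parity. A simulator that outputs a uniform $d$ and uniform exposed bits therefore errs by at most $2^{-J}$. The total error is at most $2S2^{-J}\le2/k$.

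A cell can be read by asking all sixteen questions about it and a fresh cell. At the end, the player reads every port of $c$ and the first $J-1$ cells of the port of $b$. It names the remaining cell.

These last readings can be simulated from $c$ alone. The named value is $b$ plus the parity of $J-1$ independent uniform bits that appear in the transcript. An efficient predictor for it would therefore predict $b$ from $c$. Conversely, the transcript contains $c$ and those bits, so it determines the named value with probability $1-o(1)$. ∎

### C.4 Lemma 3

Let $T=\mathrm{poly}(k)$, $T\ge k$, bound the numbers of cells and queries in Lemma 2. Put $\tau=T^{-6}$.

*Preparing cells.* Divide the Gaussians into consecutive groups of four. In a group, query all six pairwise maxima at noise level $\tau$. Accept the group if every answer has absolute value at most $\tau^5$.

Apply Lemma 4 with $\omega$ equal to the six maxima divided by $\tau$, and with $\kappa=\tau^4$. If three specified coordinates lie in $[-\tau,\tau]$ and the fourth is negative, then $\|\omega\|_\infty\le1$. Hence $p=\Omega(\tau^3)$, and a group is accepted with probability $\Omega(\tau^{27})$. Among $T^2\tau^{-27}=T^{164}$ groups, at least $T$ are accepted with probability $1-o(1)$. Keep the first $T$ of them, and take $m=10T^{164}$.

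Up to an error $O(T\tau)$, the kept groups are independent draws from $\mu$, independent of the preparation transcript. The *cell* of a group is the position of its smallest coordinate. Its *depth* is minus that coordinate. The law $\mu$ is invariant under permutations, so the cell is uniform and independent of the depth.

Each of the three largest coordinates is a pairwise maximum. Part 3 of Lemma 4 therefore shows that they lie in $[-T^{-5},T^{-5}]$, except with probability $e^{-T^2/2}/p$. With $\lambda=\log T$, we also have

$$
\mu(\text{depth}\le T^{-2})\le\frac{4(\lambda\tau)^3(T^{-2}+\lambda\tau)+e^{-\lambda^2/2}}{p}=O(T^{-2}\log^3T).
$$

Thus, with probability $1-o(1)$, every kept group has three coordinates within $T^{-5}$ of zero and depth greater than $T^{-2}$.

*Answering cell queries.* To ask whether two cells equal $u$ and $v$, query the max of coordinate $u$ of the first group and coordinate $v$ of the second, at noise level $T^{-3}$. Report a positive answer if the result is below $-T^{-2}/2$.

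If the true answer is positive, the mean of the result is minus the smaller depth. Otherwise the mean is within $T^{-5}$ of zero. So all reports are correct with probability $1-o(1)$. Replacing the mean by exactly zero in every negative case changes the joint law by at most $T\cdot T^{-5}/T^{-3}=1/T$.

After this replacement, the transcript can be generated from the cell transcript. The simulator runs the preparation with its own Gaussians, keeps their depths, and adds noise to the appropriate means. Thresholding recovers the cell transcript.

The named cell equals 0 or 1 with probability $1-o(1)$. It therefore specifies the order of the first two coordinates of its group, and the player names that pair. The transfer principle in Appendix A completes the proof. ∎

### C.5 Theorem 2

Use the MDP of Section 4.3, with $m$ from Lemma 3 and $t=\lceil11/\varepsilon\rceil$. Its horizon is $h+3$, and $m\le N\le m^{3t+5}$ for large $m$. Set

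$$
n=(L/m^{14})^2=m^{2t-28},\qquad \delta=\sigma m^3/L .
$$

Then $n\ge N^{2/3-\varepsilon}$. Let $x_j$ be the value of leaf $j$. A fork action $e$ that leads to this leaf has value

$$
Q_e=c_e+\gamma^hx_j,
$$

where $c_e$ is the discounted sum of mean rewards on the path from $e$, excluding the leaf.

**The behavior rule.** The rule begins with three stages.

1. Sample every pair $n$ times.
2. At each fork $g$, estimate $Q_{g,0}-Q_{g,1}$ by the difference of the discounted sums of average rewards along its two paths, including the leaves. Call $g$ *active* if this estimate has absolute value at most $m^{15}/L$. Call a pair active if it is a leaf pair or lies on a path from an active fork, including the fork's own actions. Sample every active non-leaf pair $(mL)^2$ more times. Use these new samples to form estimates $\hat c_e$ at the active forks.
3. Sample each leaf $(L/m^3)^2$ more times, and let $\bar x_j$ be the average of the new samples.

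Define $\xi_j=(x_j-\bar x_j)/\delta$. These are the normalized noises of Stage 3. They are independent standard Gaussians, independent of $Q$ and of the first two stages. Let $D_0$ denote the data from all three stages.

**Step 1: $\xi$ is nearly independent of $D_0$.** Let $D'$ be the data from Stages 1 and 2. Given $\xi=w$, the pair $(D',\bar x)$ has the law of $(D',x-\delta w)$. We compare this law with that of $(D',x)$.

Call leaves, relays and forks *lower states*. Let $Q_{\rm low}$ be their Q-values and $D_{\rm low}$ their part of $D'$. Every transition from a lower state terminates or reaches a state with one action, so these observations are linear in $Q_{\rm low}$. The active set is a function of $D_{\rm low}$. Consequently, $Q_{\rm low}$ is Gaussian given $D_{\rm low}$, with precision matrix $\Lambda$ satisfying

$$
v^\top\Lambda v=\|v\|^2+\sigma^{-2}\sum_en_e\,(v_e-\gamma v_{e^+})^2 .
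$$

Here $n_e$ counts samples in $D'$, $e^+$ is the pair that follows $e$, and $v_{e^+}=0$ at a leaf.

For an active pair at height $l$ above leaf $j$, set $v_e=\gamma^lw_j$. Set $v_e=0$ for the other pairs. The terms of active non-leaf pairs vanish from the sum. The only remaining terms come from leaves and from inactive pairs that lead to active ones, and all of these have $n_e=n$. If $U$ is the number of active pairs, the bound on incoming transitions gives

$$
v^\top\Lambda v\le\|w\|^2\,U\big(1+(m+1)n/\sigma^2\big).
$$

Now compare the joint law of $Q_{\rm low}-\delta v$, the upper Q-values and the upper data with the same law for $v=0$, given $D_{\rm low}$. The shift of the Gaussian vector contributes a divergence of $\delta^2v^\top\Lambda v/2$. The conditional law of the upper data changes only at switches above active forks. Each of their mean rewards changes by at most $\delta\|w\|$, which contributes at most $Un\delta^2\|w\|^2/(2\sigma^2)$ in total.

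The estimate in Stage 2 is an $\mathcal N(0,2)$ variable plus independent noise. A fork is therefore active with probability at most $m^{15}/L$. There are at most $m^3L$ forks, so $\mathbb EU=O(m^{18})$. The chain rule and data processing give

$$
\mathrm{KL}\big((D',x-\delta w)\,\|\,(D',x)\big)=O(\delta^2\|w\|^2m^{19}n)=O(\|w\|^2m^{-3}).
$$

Since $\mathbb E\|\xi\|^2=m$, Pinsker's inequality puts $(D_0,\xi)$ within $O(1/m)$ of a product law. It is then also within $O(1/m)$ of the product of its marginals.

**Step 2: every pair of leaves has a suitable fork.** For an active fork action $e$ that leads to leaf $j$, put $\hat q_e=\hat c_e+\gamma^h\bar x_j$. Estimate the value of each switch by $-1/\gamma$ times the average of the first rewards at its probes.

The errors in $\hat c_e$ and in the switch estimates are Gaussian with standard deviation $O(1/(mL))$. The errors in the activation test have standard deviation $O(m^{14}/L)$. There are polynomially many of these errors. With probability $1-o(1)$, those of the first kind are all at most $1/L$, those of the second kind are all at most $m^{15}/(2L)$, and $\|\xi\|_\infty\le m$. On this event,

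$$
|Q_e-\hat q_e-\gamma^h\delta\xi_j|\le1/L . \tag{5}
$$

Fix leaves $i<j$. The differences $Q_{g,0}-Q_{g,1}$ at their $mL$ forks are independent $\mathcal N(0,2)$ variables, independent of $\xi$. When $\|\xi\|_\infty\le m$, each lies within $1/L$ of $\gamma^h\delta(\xi_i-\xi_j)$ with probability $\Omega(1/L)$. At least one does so, except with probability $e^{-\Omega(m)}$. Its difference is $O(m^4/L)$, so the fork is active on the event above. By Eq. 5, it satisfies

$$
|\hat q_{g,0}-\hat q_{g,1}|\le3/L . \tag{6}
$$

The rule lets $g_{ij}$ be the first active fork for $i,j$ that satisfies Eq. 6. With probability $1-o(1)$, these forks exist for all pairs, and for $g=g_{ij}$,

$$
V(g)=\hat q_{g,0}+\gamma^h\delta\max(\xi_i,\xi_j)+O(1/L). \tag{7}
$$

**Step 3: playing the max game.** The rule now runs the player of Lemma 3. For a query $(i,j,\tau)$, it samples the switch above $g=g_{ij}$ another

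$$
n_\tau=\big\lceil\sigma^2/(\gamma^{h+1}\delta\tau)^2\big\rceil
$$

times. Let $\bar r$ be the average of these samples and $\hat H$ the estimated value of the switch. The rule gives the player the answer

$$
y=\frac{\hat H-\bar r-\gamma\hat q_{g,0}}{\gamma^{h+1}\delta}.
$$

Condition on $Q$ and all earlier data, on the event of Step 2. By Eq. 7, $y$ is Gaussian with mean $\max(\xi_i,\xi_j)+O(m^{-3})$ and standard deviation $\tau(1+O(1/n_\tau))$. We have $\tau\ge1/m$ and $n_\tau\ge m^2$, so its law is within $O(m^{-2})$ of the answer in the max game. Replacing all answers by exact ones costs $O(1/m)$.

When the player names $(\xi_i,\xi_j)$, the rule names $g_{ij}$. By Eqs. 5 and 6, its two action values have the same order as $\xi_i,\xi_j$ unless $|\xi_i-\xi_j|=O(m^{-3})$. The probability that any pair of coordinates is this close is $O(1/m)$.

**Step 4: simulation.** Given a transcript of the max game, a simulator draws its own Q-table and runs Stages 1–3 to obtain $D_0$. For each answer $y$, it solves the formula in Step 3 for $\bar r$ and generates a batch with that average.

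By Steps 1 and 3, its output together with the order of the named Gaussians is within $o(1)$ of the real data together with the optimal action at the named fork. The transcript is recoverable from the output. The transfer principle shows that this action is locked. The MDP, the rule and the simulator all take time polynomial in $k$, and $N$ is polynomially related to $k$. ∎

### C.6 Theorem 3

Take $m$ and $T$ from Lemma 3, and set $L=m^{11}$ and $\delta=\sigma m^3/L$.

**The MDP.** A *module* has four leaves $X_0,X_1,Y_0,Y_1$ and three states $s,g_0,g_1$ with two actions each. Action $a$ at $s$ leads to $X_a$. At $g_a$, action 0 leads to $X_a$ and action 1 leads to $Y_a$.

Take $(mL)^{111}$ modules. For every two $Y$-leaves, add $mL$ forks whose actions lead directly to them. Give every two-action state $(mL)^2$ probes that lead directly to it. The MDP has polynomial size and horizon three.

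**Step 1: selecting modules.** In each module, the rule forms nine averages:

- It samples each of the six actions at $s,g_0,g_1$ a total of $(mL)^2$ times.
- It samples each probe of $s$ once.
- It samples each of the two $Y$-leaves $(L/m^3)^2$ times.

Each average is a function of the module's ten Q-values plus independent Gaussian noise. For the probes, we count their own Q-values as part of the noise.

Divide each average by the standard deviation of its noise. Accept the module if all nine results are at most $\kappa=(mL)^{-11}$ in absolute value. In Lemma 4 we have $p=\Omega((mL)^{-10})$, as is seen by requiring all ten values to lie within $1/(mL)$ of zero. The acceptance probability is thus $\Omega((mL)^{-109})$, and the rule can keep $m/2$ accepted modules with probability $1-o(1)$.

Up to an error $o(1)$, the kept modules are independent draws from $\mu$, independent of the data so far. We use three properties of $\mu$.

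(a) With probability $1-o(1)$, in every kept module, $V(s)$ and the six sampled mean rewards at $s,g_0,g_1$ are at most $1/L$ in absolute value. This follows from part 3 of Lemma 4 with $\lambda$ a small multiple of $m$.

(b) The density factors into a part for $(V(Y_0),Q_{g_0,1})$, a part for $(V(Y_1),Q_{g_1,1})$, and a part for the other six values. Each $V(Y_a)$ is a centered Gaussian with precision between $\delta^{-2}$ and $\delta^{-2}+2$. Number the kept $Y$-leaves consecutively, and let $\xi_j$ be the value of the $j$th divided by $\delta$. Then $\xi$ is within $O(m\delta^2)$ of a standard Gaussian vector and is independent of the Q-values at the states $s$.

(c) Without the factor from the probes, $Q_{s,0}$ and $Q_{s,1}$ are independent centered Gaussians with a common variance $\nu\ge\gamma^2/3$. To see the bound, shift $(Q_{s,a},V(X_a),Q_{g_a,0})$ by $(1,1/\gamma,1)$. This leaves the sampled mean rewards unchanged, so $1/\nu\le2+\gamma^{-2}$.

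The probe factor depends only on the maximum of the two values. Hence the worse action $\beta$ is uniform and independent of their unordered pair. Given the maximum, the smaller value is an $\mathcal N(0,\nu)$ variable conditioned to lie below it. By (a), the gap is asymptotically half-normal. Since $\Pr(|Z|\ge1/\sqrt3)>1/2$, the gap exceeds $\gamma/3$ with probability at least $1/2$ for large $m$. Also, $Q_{s,\beta}\le-\gamma\delta$ with probability $1-o(1)$.

**Step 2: playing the max game.** Sample both actions of every fork between kept $Y$-leaves $(mL)^2$ times. Given $\xi$, their mean rewards are independent, with law $\mathcal N(-\gamma\delta\xi_j,1)$ for an action leading to leaf $j$. Each leaf receives at most $m^2L$ such actions. The expected divergence of these data from their law at $\xi=0$ is therefore at most

$$
\tfrac12m^2L\,\delta^2\,\mathbb E\|\xi\|^2=O(m^{-2}).
$$

Thus the data so far, $\xi$, and the Q-values at the kept states $s$ are mutually independent up to an error $o(1)$.

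With probability $1-o(1)$, all of these averages are accurate to $1/L$, and every pair of kept leaves has a fork whose two averages differ by at most $1/L$. The second claim holds because each of its $mL$ forks independently does so with probability $\Omega(1/L)$. The first such fork has value equal to a known number plus $\gamma\delta\max(\xi_i,\xi_j)+O(1/L)$.

Fresh probes of a fork $g$, sampled once each, return independent $\mathcal N(-\gamma V(g),1+\sigma^2)$ rewards. Averaging $\lceil(1+\sigma^2)/(\gamma^2\delta\tau)^2\rceil$ of them implements a query with error $O(m^{-2})$, as in Step 3 of C.5. There are enough probes for all $m$ queries.

Run the player of Lemma 3 in this way. It names the two $Y$-leaves of one module. Let $B\in\{0,1\}$ index the one with the smaller value. Up to an error $o(1)$, the data can be simulated from the game transcript by running the preparation afresh. Moreover, the data and $B$ are jointly independent of $\beta$ and the gap in the named module.

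**Step 3: transferring the bit.** In that module, use the probes of $g_0$ and $g_1$ to measure $V(g_a)/(\gamma\delta)$ at noise level $T^{-3}$. Then name its state $s$. By (a), the two measurements have means

$$
\max\Big\{\frac{Q_{s,a}}{\gamma\delta},\ \frac{V(Y_a)}{\delta}\Big\}+O(m^{-3}),\qquad a=0,1 .
$$

By Lemma 3, (a) and (c), the following holds with probability $1-o(1)$. If $\beta=B$, one of the means is at most $-T^{-2}+O(m^{-3})$. If $\beta\ne B$, both are $O(T^{-5})$. The data therefore reveal whether $\beta=B$. They also determine $B$, and hence $\beta$, with probability $1-o(1)$. The most probable action under the posterior is at least as accurate as any other rule, which proves the first claim.

For the second claim, use the independent variables of Step 2. The event $\beta\ne B$ has probability $1/2$ and is independent of the earlier data, $B$ and the gap. On this event, the last two measurements are within $o(1)$ of pure noise. The full data can then be simulated from the game transcript, independently of the gap.

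Since $B$ is locked, a polynomial-time algorithm chooses action $B$ on this event with probability at most $1/2+o(1)$. Otherwise it chooses the worse action $\beta=1-B$. Independently, the gap exceeds $\gamma/3$ with probability at least $1/2$. The probability of losing at least $\gamma/3$ is therefore at least $\frac12\cdot\frac12\cdot\frac12-o(1)$. ∎
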